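# Error Bounds and the Kurdyka–Łojasiewicz Inequality on Hadamard Manifolds: From Convex to Smooth Quasiconvex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** For a convex function on a Hadamard manifold, an error bound whose residual function satisfies $s\varphi'(s)\ge c\varphi(s)$ is known to be equivalent to the Kurdyka–Łojasiewicz (KL) inequality with a multiple of $\varphi$. We extend this equivalence, on bounded sets and for small function values, to two classes of nonconvex functions. The first includes sums and maxima of nonnegative functions with a common zero, each of which is either convex or quasiconvex of class $C^k$. The second consists of the $C^k$ functions whose sublevel sets are star-shaped about every minimizer. In both cases we require $k\ge2$ and $ck\ge1$, and we show that the latter condition is sharp on every Hadamard manifold. Minimizers may be non-isolated and degenerate, and no analyticity or definability is assumed. As an application, we obtain local convergence rates of the gradient method for feasibility problems with smooth quasiconvex penalties, under a Hölder error bound of order at most $k$.

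**Keywords** Kurdyka–Łojasiewicz inequality · Error bounds · Quasiconvex functions · Non-isolated minimizers · Hadamard manifolds

**Mathematics Subject Classification** 90C26 · 26D10 · 26B25 · 65K10

## 1 Introduction

The inequality of Łojasiewicz [17], in the general form due to Kurdyka [16], bounds the slope of a function from below in terms of its values. It is a standard route to convergence rates for descent methods. An error bound estimates the distance to the solution set in terms of the same values. It involves no derivative and is usually easier to verify. The KL inequality implies an error bound in great generality [3, 6], whereas the converse requires some structure.

For convex functions on Hilbert spaces, Bolte et al. [7, Theorem 5] proved the converse when the residual function has moderate behavior, that is, $s\varphi'(s)\ge c\varphi(s)$ for some $c>0$. Cruz Neto et al. [9, Theorem 4.1] obtained the same result on Hadamard manifolds. For power functions on metric spaces, see Hauer and Mazón [12]. The underlying fact is that a convex function with minimum value $0$ and solution set $M^*$ satisfies

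$$f(x)\le \operatorname{dist}(x,M^*)\,|\partial f|(x),\tag{1}$$

as one sees by differentiating towards the nearest minimizer. Quasar-convexity [13] builds an estimate of this kind into the definition.

When no such estimate is assumed, the results known to us restrict the solution set or the order of growth. At isolated minimizers, the growth exponent determines the KL exponent of analytic functions (Gwoździewicz [11]) and of continuous semialgebraic functions (Pham [18]). Rebjock and Boumal [19] allow non-isolated minimizers of $C^2$ functions on Riemannian manifolds, provided the growth is quadratic. Josz and Ouyang [14, Corollary 3.13] treat arbitrary exponents for subanalytic functions under a symmetry assumption. They also show that it is not enough for the solution set to be a submanifold.

The aim of this paper is to prove the equivalence at non-isolated minimizers, with growth of any finite order, from convexity properties of the sublevel sets and a matching finite order of smoothness. Neither assumption suffices on its own. Our main results, in which $k\ge2$, are the following.

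- We extend [9, Theorem 4.1] to $f=G(f_1,\dots,f_m)$. Here $G$ is convex, nondecreasing and vanishes only at the origin, the $f_i\ge0$ have a common zero, and each $f_i$ is either convex or quasiconvex of class $C^k$. If $ck\ge1$, an error bound on a ball with moderate residual function $\varphi$ gives the KL inequality with a multiple of $\varphi$, on the same ball and for small values of $f$ (Theorem 4.1). Such an $f$ need not be smooth or quasiconvex. The theorem of [9] is the case in which every $f_i$ is convex.
- We prove the same conclusion for $C^k$ functions whose sublevel sets are only star-shaped about every minimizer. For these functions the derivative towards the nearest minimizer can vanish, so the argument behind (1) is unavailable. Nevertheless, the constant $c$ of the convex theorem improves to any number below $2c$.
- We show that the threshold is exact. If $ck<1$, every Hadamard manifold carries a quasiconvex $C^k$ function that has an error bound with moderation constant $c$ and satisfies no KL inequality (Example 4.1).

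To our knowledge, the first two results are new in $\mathbb R^n$ as well. In the second, quadratic growth is already covered by [19], and the case of an isolated minimizer follows by applying the Bochnak–Łojasiewicz inequality [5] to a Taylor polynomial. The difficulty is to make that inequality uniform along the solution set, where the Taylor polynomials vary only continuously. We do so by a dimension count in spaces of jets.

Section 2 fixes the notation. Section 3 contains the gradient estimates on which the paper rests. The main theorem and the examples showing its sharpness are in Sect. 4. Section 5 gives the application, and Sect. 6 concludes.

## 2 Notation and Basic Concepts

### 2.1 Hadamard Manifolds

Let $M$ be a Hadamard manifold of dimension $n\ge1$, with a $C^\infty$ metric and distance $d$. Each $\exp_x$ is a diffeomorphism, and $(x,y)\mapsto\exp_x^{-1}y$ is smooth. Balls are convex, and the metric projection onto a non-empty closed convex set is non-expansive [8, Chap. II.2].

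For $w\in M$ and $\lambda\ge0$, put

$$H_w^\lambda x=\exp_w(\lambda\exp_w^{-1}x).$$

Then $H_w^\lambda H_w^\mu=H_w^{\lambda\mu}$, so $H_w^\lambda$ is a diffeomorphism for $\lambda>0$. Moreover, $H_w^\lambda z=H_z^{1-\lambda}w$ for $\lambda\in[0,1]$.

The slope of a function $f$ at $x$ is

$$|\partial f|(x)=\limsup_{y\to x}\frac{\max\{f(x)-f(y),0\}}{d(x,y)}.$$

It equals $\|\operatorname{grad}f(x)\|$ if $f$ is $C^1$. If $f$ is convex, it is the least norm of a subgradient [9, Corollary 3.2].

### 2.2 Generalized Convexity

A function $h$ is *quasiconvex* if its sublevel sets $[h\le t]$ are convex. Let $h:M\to[0,\infty)$ be continuous, with non-empty zero set $Z(h)$. We call $h$ *star quasiconvex* if

$$h(H_w^\lambda x)\le h(x)\qquad\text{for all } w\in Z(h),\ x\in M,\ \lambda\in[0,1].\tag{2}$$

The term is taken from Khanh and Lara [15], but we impose the condition at every minimizer. Quasiconvexity implies (2), and (2) implies that $Z(h)$ is convex.

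### 2.3 Polynomials and Semialgebraic Sets

All norms on the space of polynomials of bounded degree are equivalent. In particular, the coefficients of such a polynomial are controlled by its supremum on any ball of radius $\delta$ in $D:=[-1,1]^n$, with a constant that depends only on $n$, $\delta$ and the degree.

We also use two facts from [4]. A set defined by a first-order formula over semialgebraic sets is semialgebraic. If $p$ belongs to the closure of a semialgebraic set $\Sigma$, there is a curve, analytic near $s=0$, that equals $p$ at $s=0$ and lies in $\Sigma$ for small $s>0$ (the curve selection lemma).

## 3 Gradient Estimates on Hadamard Manifolds

In this section $k\ge2$ is an integer, $h:M\to[0,\infty)$ is a star quasiconvex function of class $C^k$, and $Z=Z(h)$.

### 3.1 Comparison of Minimizers

By (2), contracting towards a minimizer does not increase $h$. The first lemma gives a reverse inequality, up to a constant factor and a term of order $k$.

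**Lemma 3.1** *Let $z,w\in Z$. Then $h(x)=O\big(h(H_w^{1/2}x)+d(x,z)^k\big)$ as $x\to z$.*

*Proof* For $y\in Z$, let $I_y$ be the vector space of germs $u$ of $C^k$ functions at $y$ such that $u=O(h+d(\cdot,y)^k)$. It contains every germ whose $k$-jet vanishes. Hence it has finite codimension $\nu(y)$ in the space of all $C^k$ germs at $y$.

For $\lambda\in(0,1]$, put $z_\lambda=H_w^\lambda z\in Z$ and $J_\lambda=\{u\circ H_w^\lambda:u\in I_{z_\lambda}\}$. Since $H_w^\lambda$ is a diffeomorphism, $J_\lambda$ has codimension $\nu(z_\lambda)$ and consists of the germs $u$ at $z$ with

$$u=O\big(h\circ H_w^\lambda+d(\cdot,z)^k\big).$$

By (2), $h\circ H_w^\lambda$ is nondecreasing in $\lambda$. Thus $J_\lambda$ increases with $\lambda$, and $\nu(z_\lambda)$ is nonincreasing. Exchanging $z$ and $w$ and using $z_\lambda=H_z^{1-\lambda}w$, we find that $\nu(z_\lambda)$ is also nondecreasing on $(0,1)$. Nested subspaces of the same finite codimension coincide, so $J_\lambda=J_{1/2}$ for every $\lambda\in(0,1)$.

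In particular, $h\circ H_w^\lambda\in J_{1/2}$ for $\lambda\in(0,1)$. As $\lambda\to1$, the $k$-jet of this function at $z$ tends to that of $h$. The space $J_{1/2}$ is the preimage of a linear subspace of the finite-dimensional space of $k$-jets, and that subspace is closed. Therefore $h\in J_{1/2}$. $\square$

Fix $o\in Z$ and identify $T_oM$ isometrically with $\mathbb R^n$. For $z\in M$, define

$$\psi_z=H_o^2\circ H_z^{1/2}\circ\exp_o:\mathbb R^n\to M,\qquad h_z=h\circ\psi_z .$$

The map $H_o^2\circ H_z^{1/2}$ is the midpoint construction known as Schild's ladder. In $\mathbb R^n$ it is the translation by $z-o$. The diffeomorphisms $\psi_z$ depend smoothly on $z$, with $\psi_z(0)=z$ and $\psi_o=\exp_o$. Consequently, as $(z,v)\to(o,0)$,

$$d(\psi_z(v),z)=(1+o(1))|v|,\qquad \|\operatorname{grad}h(\psi_z(v))\|=(1+o(1))|\nabla h_z(v)|.\tag{3}$$

Let $P_z$ be the Taylor polynomial of degree $k$ of $h_z$ at $0$. Its coefficients are continuous in $z$. Uniformly for $z$ near $o$,

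$$|h_z(v)-P_z(v)|+|v|\,|\nabla h_z(v)-\nabla P_z(v)|=o(|v|^k)\qquad\text{as } v\to0.\tag{4}$$

Put

$$P=P_o,\qquad N(v)=|P(v)|+|v|^k.$$

Since $o$ is a minimizer, $N(v)=O(|v|^2)$ at $0$. Let $V$ be the vector space of polynomials $Q$ of degree at most $k$ with $Q=O(N)$ at $0$. We give it the norm

$$\|Q\|_V=\sup_{0<|v|\le1}\frac{|Q(v)|}{N(v)}.$$

Lemma 3.1 gives no control on its constants. The finite dimension of $V$ restores uniformity.

**Lemma 3.2** *We have $P_z\in V$ for every $z\in Z$. As $(z,v)\to(o,0)$ with $z\in Z$,*

$$\|P_z-P\|_V\to0\qquad\text{and}\qquad h_z(v)+|v|^k=(1+o(1))N(v).\tag{5}$$

*Proof* Fix $z\in Z$. Apply Lemma 3.1 with $w=o$ at the point $\psi_z(v)$, and then use (2). For small $v$ this gives

$$h_z(v)\le C_z\big(h(H_z^{1/2}\exp_ov)+|v|^k\big)\le C_z\big(h_o(v)+|v|^k\big).$$

By (4), $P_z\in V$. As $z\to o$, the coefficients of $P_z$ tend to those of $P$, so $\|P_z-P\|_V\to0$. Together with (4), this yields $h_z(v)-P(v)=o(N(v))$. Since $h_z\ge0$, we also have $h_z(v)-|P(v)|=o(N(v))$, which proves (5). $\square$

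### 3.2 A Uniform Bochnak–Łojasiewicz Inequality

The next proof follows the classical curve selection argument for the Bochnak–Łojasiewicz inequality [5]; see also [18, Lemma 4.1]. Here the polynomial is allowed to move in $V$.

**Lemma 3.3** *Let $a>0$ and $\theta\in(0,2)$. There is $\gamma\in(0,1/2)$ with the following property. If $Q\in V$, $\|Q-P\|_V\le\gamma$, $0<|v|\le\gamma$ and $Q(v)\ge a|v|^k$, then:*

(a) *$|v|\,|\nabla Q(v)|\ge\theta Q(v)$;*

(b) *there is $w\in\mathbb R^n$ with $N(w)\le N(v)$ and $|\langle\nabla Q(v),w\rangle|\ge\gamma Q(v)$.*

*Proof* Suppose not. The triples $(\gamma,Q,v)$ that satisfy the hypotheses and violate (a) or (b) form a semialgebraic set whose closure contains $(0,P,0)$. Choose an analytic curve $(\gamma_s,Q_s,v_s)$ that starts at this point and lies in the set for small $s>0$.

Put $q(s)=Q_s(v_s)$. The hypotheses give

$$N(v_s)\le2(1+1/a)\,q(s),\qquad q(s)\le2N(v_s)=O(|v_s|^2).$$

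Hence the orders of vanishing $\mu$ of $q$ and $\nu$ of $v_s$ at $s=0$ are finite, and $\mu\ge2\nu\ge2$.

The derivative $dQ_s/ds$ belongs to $V$ and is bounded. Its value at $v_s$ is therefore $O(N(v_s))=O(q(s))$. Differentiating $q$, we obtain

$$\langle\nabla Q_s(v_s),sv_s'\rangle=sq'(s)+O(sq(s))=(\mu+o(1))\,q(s).\tag{6}$$

Since $s|v_s'|=(\nu+o(1))|v_s|$ and $\mu/\nu\ge2$, assertion (a) holds along the curve for small $s$.

For (b), fix distinct $\lambda_1,\dots,\lambda_\mu\in(0,1)$ and solve the Vandermonde system $\sum_ic_i\lambda_i^j=j$, $1\le j\le\mu$. Comparing power series gives

$$sv_s'=\sum_ic_iv_{\lambda_is}+O(s^{\mu+1}).$$

By (6), there is $\varepsilon>0$ such that, for small $s$,

$$\max_i|\langle\nabla Q_s(v_s),v_{\lambda_is}\rangle|\ge\varepsilon q(s).$$

For small $s\ge0$, the function $s\mapsto N(v_s)$ agrees with an analytic function that vanishes at $0$ and is positive for $s>0$. It is thus increasing near $0$, and $N(v_{\lambda_is})\le N(v_s)$. Since $\gamma_s\to0$, assertion (b) also holds for small $s$. This contradicts the choice of the curve. $\square$

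**Proposition 3.1** *Let $S\subset Z$ be compact, $a>0$ and $\theta\in(0,2)$. There is $\delta>0$ such that*

$$d(x,z)\,\|\operatorname{grad}h(x)\|\ge\theta h(x)$$

*whenever $z\in S$, $0<d(x,z)<\delta$ and $h(x)\ge a\,d(x,z)^k$.*

*Proof* By compactness, it suffices to consider $x$ and $z$ close to a fixed $o\in S$. Write $x=\psi_z(v)$. By (3) and (4), as $(x,z)\to(o,o)$,

$$P_z(v)=(1+o(1))h(x)\ge\tfrac a2|v|^k,\qquad |v|\,|\nabla h_z(v)-\nabla P_z(v)|=o(h(x)).\tag{7}$$

By Lemma 3.2, we may apply Lemma 3.3(a) to $Q=P_z$, with $a/2$ in place of $a$ and a number in $(\theta,2)$ in place of $\theta$. The conclusion follows from (3) and (7). $\square$

### 3.3 The Radial Derivative of a Quasiconvex Function

To add several functions, or to take their maximum, we need a descent direction common to all of them. We show that the direction towards a minimizer serves this purpose when $h$ is quasiconvex. The sublevel sets may be very thin, and in a chart they need not be convex. We control them with an interpolation estimate of Landau–Kolmogorov type.

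**Lemma 3.4** *Let $\sigma:[0,1]^l\times\mathbb R^m\to\mathbb R^n$ be smooth. Assume that the Taylor coefficients of $y\mapsto\sigma(\lambda,y)$ at $0$ of order less than $k$ are polynomials in $\lambda$ of degree at most $L$. Given $C_0,\beta>0$, there is $C>0$ with the following property.*

*Let $t\in(0,1]$ and $y_0\in\mathbb R^m$. Let $T:\mathbb R^n\to\mathbb R^m$ be linear and $A$ an invertible $n\times n$ matrix, with*

$$|y_0|+\|T\|\le C_0t^{1/k},\qquad\|A^{-1}\|\le C_0/t.$$

*If $u(\lambda,\eta)=A^{-1}\sigma(\lambda,y_0+T\eta)$ maps $[0,1]^l\times\{|\eta|\le\beta\}$ into $D$, then $\|u\|_{C^3}\le C$ on this set. The constant depends on $\sigma$ only through $L$ and bounds for finitely many derivatives on a fixed compact set.*

*Proof* The Taylor remainder $e(\lambda,y)$ satisfies

$$|\partial_\lambda^\alpha\partial_y^{\alpha'}e(\lambda,y)|\le C|y|^{\max\{k-|\alpha'|,0\}}$$

on bounded sets, for $|\alpha|+|\alpha'|\le3$. Each derivative in $\eta$ contributes a factor $\|T\|$. Hence $e(\lambda,y_0+T\eta)$ has $C^3$ norm $O(t)$. It follows that $u$ is the sum of a polynomial map of bounded degree and a map of bounded $C^3$ norm. The polynomial part is bounded because $u$ is. By equivalence of norms, it is bounded in $C^3$. $\square$

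Let $E_z(p,\xi)$ and $\Lambda_z(p,q)$ denote $\exp_p\xi$ and $\exp_p^{-1}q$ written in the chart $\psi_z$. In this chart the geodesic from $p$ to $q$ is

$$\Gamma_z(\lambda;p,q)=E_z\big(p,\lambda\Lambda_z(p,q)\big).$$

The maps $E_z$ and $\Lambda_z$ are smooth, also in $z$, and vanish at $(0,0)$. Composing their Taylor expansions, we see that the coefficients of order $j$ of $\Gamma_z$ in $(p,q)$ are polynomials in $\lambda$ of degree at most $j$. Thus Lemma 3.4 applies to $\Gamma_z$, uniformly for $z$ near $o$, and to finite iterated compositions of such maps.

The next lemma compares sublevel sets with parallelepipeds. For smooth convex functions of finite type on $\mathbb R^n$, a comparison of this kind follows from the normal form of Schulz [20].

**Lemma 3.5** *Assume that $h$ is quasiconvex. There is $C>0$ such that, for every small $t>0$, some invertible matrix $A_t$ satisfies $\|A_t\|\le Ct^{1/k}$, $\|A_t^{-1}\|\le C/t$ and*

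$$[N\le t]\subset A_tD,\qquad N(A_t\eta)\le Ct|\eta|\quad\text{for all }\eta\in D.\tag{8}$$

*Proof* Let $W=\{v:h_o(v)\le2t,\ |v|^k\le t\}$. The set $\exp_oW$ is compact and convex. For small $t$, (5) gives

$$[N\le t]\subset W\subset[N\le4t].$$

In particular, $W$ contains a ball about $0$ whose radius is a fixed multiple of $t^{1/2}$.

Choose $v_1,\dots,v_n\in W$ maximizing $|\det(v_1,\dots,v_n)|$, and let $A=A_t$ have these columns. Cramer's rule gives $W\subset AD$. The bounds on $\|A\|$ and $\|A^{-1}\|$ and the inclusion in (8) follow.

For $\lambda\in[0,1]^n$, set $\sigma_0=0$ and $\sigma_i=\Gamma_o(\lambda_i;\sigma_{i-1},v_i)$ for $1\le i\le n$. By convexity, $\sigma_n\in W$. Hence $u(\lambda)=A^{-1}\sigma_n$ takes values in $D$. Lemma 3.4, with $y_0=(v_1,\dots,v_n)$ and $T=0$, bounds $\|u\|_{C^3}$ independently of $t$.

Since $\psi_o$ is a normal chart, $\sigma_n=sv_i$ when $\lambda=se_i$. Therefore $du(0)=I$, and $\|du-I\|\le1/2$ on a cube $[0,\delta]^n$ with $\delta$ independent of $t$. By the contraction principle, the image of this cube contains a ball of radius $\delta/4$.

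This ball lies in $A^{-1}W\subset D$, so $|P\circ A|\le4t$ on it. The coefficients of $P\circ A$ are thus $O(t)$. As $P(0)=0$ and $\|A\|^k=O(t)$, the inequality in (8) follows. $\square$

**Proposition 3.2** *Assume that $h$ is quasiconvex. Let $S\subset Z$ be compact and $a>0$. There are $\gamma,\delta>0$ such that*

$$-\langle\operatorname{grad}h(x),\exp_x^{-1}z\rangle\ge\gamma h(x)\tag{9}$$

*whenever $z\in S$, $0<d(x,z)<\delta$ and $h(x)\ge a\,d(x,z)^k$.*

*Proof* Again it suffices to consider $x$ and $z$ close to a fixed $o\in S$. All constants below are independent of $x$ and $z$. Write $x=\psi_z(v)$ and put

$$\tau=h(x),\qquad t=2(1+1/a)\tau,\qquad A=A_t,\qquad \zeta=A^{\mathsf T}\nabla h_z(v).$$

The set

$$\Omega=\{y\in M:h(y)\le\tau,\ a\,d(y,z)^k\le\tau\}$$

is convex and contains $x$. By (3), (5) and (8),

$$\psi_z^{-1}(\Omega)\subset[N\le t]\subset AD.\tag{10}$$

The same relations give $h_z(A\eta)+d(\psi_z(A\eta),z)^k\le2Ct|\eta|$ on $D$. Hence there is a constant $\beta\in(0,1)$ such that

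$$\psi_z(A\eta)\in\Omega\qquad\text{for }|\eta|\le\beta.\tag{11}$$

We first bound $|\zeta|$ from below. By (7), Lemma 3.2 and Lemma 3.3(b), there are a constant $\gamma_1>0$ and a vector $w$ with

$$N(w)\le N(v)\le t,\qquad|\langle\nabla P_z(v),w\rangle|\ge2\gamma_1\tau.$$

Both $|v|$ and $|w|$ are at most $t^{1/k}$. By (4), replacing $P_z$ with $h_z$ changes this inner product by $o(\tau)$. Since $w\in AD$, we obtain

$$\sqrt n\,|\zeta|\ge|\langle\nabla h_z(v),w\rangle|\ge\gamma_1\tau.\tag{12}$$

Next, by (10), (11) and the convexity of $\Omega$, the map $(\lambda,\eta)\mapsto A^{-1}\Gamma_z(\lambda;v,A\eta)$ sends $[0,1]\times\{|\eta|\le\beta\}$ into $D$. Apply Lemma 3.4 with $y_0=(v,0)$ and $T\eta=(0,A\eta)$. It shows that the derivative of this map at $\lambda=0$,

$$F(\eta)=A^{-1}\Lambda_z(v,A\eta),$$

is bounded in $C^2$. Moreover, $\det dF(0)=\det\partial_q\Lambda_z(v,0)$ tends to $1$ as $(z,v)\to(o,0)$. Hence $dF(0)^{-1}$ is bounded too.

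Consider the function

$$\ell(\eta)=-\langle\zeta,F(\eta)\rangle=-\langle\operatorname{grad}h(x),\exp_x^{-1}\psi_z(A\eta)\rangle,\qquad|\eta|\le\beta.$$

It is nonnegative, because $h\le h(x)$ on the convex set $\Omega$. The bounds on $F$ give a constant $C_1$ with

$$|\nabla\ell(0)|\ge|\zeta|/C_1,\qquad\|\nabla^2\ell\|\le C_1|\zeta|.$$

We conclude as in Glaeser's inequality [10]. Taylor's formula in the direction $-\nabla\ell(0)$, with step length $b=\min\{\beta,C_1^{-2}\}$, yields

$$0\le\ell(0)-\frac{b|\zeta|}{C_1}+\frac{C_1b^2|\zeta|}{2}\le\ell(0)-\frac{b|\zeta|}{2C_1}.$$

Since $\ell(0)$ is the left-hand side of (9), the result follows from (12). $\square$

**Remark 3.1** Inequality (9) is the one that defines quasar-convexity [13]. It can fail under star quasiconvexity alone. In normal coordinates on a Hadamard surface, take $h(x,y)=6x^2-8xy^2+3y^4$. This function vanishes only at the origin and is bounded below there by a positive multiple of $|(x,y)|^4$. It satisfies

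$$x\,\partial_xh+y\,\partial_yh=12(x-y^2)^2.$$

Thus $h$ is star quasiconvex, but the left-hand side of (9) vanishes on a parabola.

## 4 KL Inequality and Error Bounds Beyond Convexity

Let $f:M\to[0,\infty)$ be continuous, with $M^*=Z(f)\ne\emptyset$. Denote by $K(0,r_0)$ the set of continuous functions $\varphi:[0,r_0)\to[0,\infty)$ that vanish at $0$ and are $C^1$ with $\varphi'>0$ on $(0,r_0)$. The KL inequality with desingularizing function $\varphi$ reads $\varphi'(f(x))\,|\partial f|(x)\ge1$. The error bound with residual function $\varphi$ reads $\operatorname{dist}(x,M^*)\le\varphi(f(x))$.

For an integer $k\ge2$, we consider two hypotheses.

**(H1)** $f=G(f_1,\dots,f_m)$, where $G:[0,\infty)^m\to[0,\infty)$ is continuous, convex, nondecreasing in each variable and vanishes exactly at the origin. Each $f_i:M\to[0,\infty)$ is either convex, or quasiconvex of class $C^k$.

**(H2)** $f$ is star quasiconvex of class $C^k$.

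Sums with positive weights and maxima are admissible choices of $G$. Under (H1) we have $M^*=\bigcap_iZ(f_i)$, and $f$ is star quasiconvex. The next result replaces (1).

**Proposition 4.1** *Assume (H1) or (H2). Let $S\subset M^*$ be compact and $a>0$. There are $\kappa,\delta>0$ such that*

$$d(x,z)\,|\partial f|(x)\ge\kappa f(x)\tag{13}$$

*whenever $z\in S$, $0<d(x,z)<\delta$ and $f(x)\ge a\,d(x,z)^k$. Under (H2), any $\kappa\in(0,2)$ may be prescribed.*

*Proof* Under (H2) this is Proposition 3.1. Assume (H1), and put $L=G(1,\dots,1)$ and $a'=a/(2L)$. Convexity and monotonicity give $G(u)\le L\max_iu_i$ on $[0,1]^m$.

Apply Proposition 3.2, with $S$ and $a'$, to each nonconvex $f_i$. Take $\gamma\in(0,1)$ strictly smaller than all the resulting constants. Take $\delta$ smaller than all the resulting radii and such that $a'\delta^k\le1$.

Given $x$ and $z$, let $u=(f_1(x),\dots,f_m(x))$ and $x_s=H_z^{1-s}x$. Let $I$ be the set of indices $i$ such that $f_i$ is convex or $u_i\ge a'd(x,z)^k$. For small $s>0$,

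$$f_i(x_s)\le(1-\gamma s)u_i\quad(i\in I),\qquad f_i(x_s)\le u_i\quad(i\notin I).$$

The first inequality follows from convexity or from (9), and the second from quasiconvexity.

Let $u'$ be obtained from $u$ by setting the entries indexed by $I$ to zero. Then $G(u')\le La'd(x,z)^k\le f(x)/2$. Therefore

$$f(x_s)\le G\big((1-\gamma s)u+\gamma su'\big)\le(1-\gamma s/2)f(x).$$

Since $d(x,x_s)=s\,d(x,z)$, inequality (13) holds with $\kappa=\gamma/2$. $\square$

We now state the main result, which contains Cruz Neto et al. [9, Theorem 4.1]. The new part is (ii). Part (i) is the usual variational argument of Ekeland type [3], adapted so that the ball does not shrink.

**Theorem 4.1** *Let $M$ be a Hadamard manifold and let $f$ satisfy (H1) or (H2) for an integer $k\ge2$. Let $\bar x\in M^*$, $r_0,\rho,c\in(0,\infty)$ and $\varphi\in K(0,r_0)$. Write $U_r=[0<f<r]\cap B(\bar x,\rho)$.*

(i) *If $\varphi'(f(x))\,|\partial f|(x)\ge1$ on $U_{r_0}$, then $\operatorname{dist}(x,M^*)\le\varphi(f(x))$ on $U_{r_0}$.*

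(ii) *Suppose that $s\varphi'(s)\ge c\varphi(s)$ on $(0,r_0)$, that $ck\ge1$, and that $\operatorname{dist}(x,M^*)\le\varphi(f(x))$ on $U_{r_0}$. Then there are $\kappa>0$ and $r_1\in(0,r_0]$ such that*

$$\varphi'(f(x))\,|\partial f|(x)\ge\kappa c\qquad\text{for all }x\in U_{r_1}.$$

*Under (H2), any $\kappa\in(0,2)$ may be prescribed. If $f$ is convex, then (H1) holds for every $k$, and one may take $\kappa=1$ and $r_1=r_0$.*

*Proof* (i) Fix $x\in U_{r_0}$ and $\theta\in(0,1)$. Let $B$ be the closed ball about $\bar x$ of radius $d(x,\bar x)$, and let $\pi$ be the projection onto $B$. It moves points radially towards $\bar x$, so $f\circ\pi\le f$ by (2).

Let $y$ minimize $\varphi\circ f+\theta d(x,\cdot)$ on the compact set $B\cap[f\le f(x)]$. Suppose that $f(y)>0$, so that $y\in U_{r_0}$. If $f(y')<f(y)$, comparison of $y$ with $\pi(y')$ gives

$$\varphi(f(y))-\varphi(f(y'))\le\theta\,d(y,\pi(y'))\le\theta\,d(y,y').$$

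Hence $\varphi'(f(y))\,|\partial f|(y)\le\theta<1$, a contradiction. Thus $y\in M^*$, and comparison with $x$ gives $\theta d(x,y)\le\varphi(f(x))$. It remains to let $\theta\to1$.

(ii) The function $\varphi(s)/s^c$ is nondecreasing. As $c\ge1/k$, there is $a>0$ such that $a\varphi(s)^k\le s$ for small $s$. Apply Proposition 4.1 with this $a$ and with $S=M^*\cap\overline B(\bar x,\rho)$, and let $\kappa,\delta$ be the resulting constants. Choose $r_1$ so that $a\varphi(s)^k\le s$ and $\varphi(s)<\delta$ on $(0,r_1)$.

Let $x\in U_{r_1}$, and let $z$ be its projection onto the closed convex set $M^*$. By non-expansiveness, $z\in S$. The error bound gives $d(x,z)<\delta$ and $f(x)\ge a\,d(x,z)^k$. By (13),

$$\kappa f(x)\le d(x,z)\,|\partial f|(x)\le\varphi(f(x))\,|\partial f|(x)\le\frac1c\,f(x)\,\varphi'(f(x))\,|\partial f|(x).$$

Dividing by $f(x)$ proves the assertion. If $f$ is convex, (1) replaces (13), and no reduction of $r_0$ is needed. $\square$

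Taking $\varphi$ to be a multiple of $s^{1/p}$, we obtain the correspondence between exponents.

**Corollary 4.1** *Assume (H1) or (H2). Let $\bar x\in M^*$ and $1\le p\le k$. The following assertions are equivalent:*

(i) *for some $a>0$, $f\ge a\operatorname{dist}(\cdot,M^*)^p$ near $\bar x$;*

(ii) *for some $b>0$, $|\partial f|\ge bf^{1-1/p}$ at the points of $[f>0]$ near $\bar x$.*

**Remark 4.1** The condition $ck\ge1$ was used only to obtain $\varphi(s)=O(s^{1/k})$, and it can be replaced by that estimate. It is no restriction when the smooth functions in (H1) or (H2) are $C^\infty$. The number $2$ cannot be increased: for $f=d(\cdot,\bar x)^2$ and $\varphi(s)=\sqrt s$, we have $c=1/2$ and $\varphi'(f)|\partial f|=2c$.

The next example shows that the relation between $c$ and $k$ is sharp.

**Example 4.1** Let $M$ be any Hadamard manifold, $\bar x\in M$ and $ck<1$. Put $p=1/c>k$ and $f(x)=g(d(x,\bar x))$, where

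$$g(r)=\int_0^rs^{p-1}(1+\cos\ln s)\,ds=r^p\left(\frac1p+\frac{p\cos\ln r+\sin\ln r}{p^2+1}\right).$$

Since $g$ is increasing, $f$ is quasiconvex. In normal coordinates its derivatives of order $j$ are $O(|v|^{p-j})$, so $f$ is $C^k$. Thus both (H1) and (H2) hold.

We have $g(r)\ge ar^p$ with $a=1/p-1/\sqrt{p^2+1}>0$. Hence the error bound holds with $\varphi(s)=(s/a)^{c}$, which satisfies $s\varphi'=c\varphi$. However, $\operatorname{grad}f$ vanishes on the spheres of radius $e^{-(2j+1)\pi}$, $j\in\mathbb N$. So $f$ satisfies no KL inequality at $\bar x$.

The same function with $p=k$ shows that, at the threshold $ck=1$, the class $C^k$ cannot be enlarged to $C^{k-1,1}_{\mathrm{loc}}$.

Smoothness alone does not suffice either, even if $f$ is monotone towards the nearest minimizer.

**Example 4.2** Let $b(y)=e^{-1/y^2}\sin(1/y)$, with $b(0)=0$. On $\mathbb R^2$, consider the $C^\infty$ function

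$$f(x,y)=\tfrac13x^4+\tfrac23x^2\big(2x-3b(y)\big)^2.$$

Its solution set is the line $x=0$, and $f\ge\frac13\operatorname{dist}(\cdot,M^*)^4$. Since $\partial_xf=12x(x-b(y))^2$, inequality (2) holds when $w$ is the minimizer nearest to the given point.

There are $y_j\to0$ with $b'(y_j)=0\ne b(y_j)$. The points $(b(y_j),y_j)$ are critical, lie outside $M^*$ and tend to the origin. Hence no KL inequality holds there.

## 5 Application to a Quasiconvex Feasibility Problem

We look for a point of $X=\bigcap_{i=1}^mX_i\ne\emptyset$, where the sets $X_i\subset M$ are closed and convex. In [9, Sect. 5.1] the gradient method is applied to a weighted sum of the squared distances to the $X_i$, which requires a projection onto each set. Here we minimize

$$f=f_1+\dots+f_m,$$

where each $f_i$ is either a positive multiple of $\operatorname{dist}^2(\cdot,X_i)$ or a nonnegative quasiconvex $C^k$ penalty with zero set $X_i$. Then $f$ is $C^1$ and satisfies (H1), with $M^*=X$.

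Consider a sequence with

$$x^{j+1}=\exp_{x^j}\big(-t_j\operatorname{grad}f(x^j)\big),\qquad f(x^{j+1})\le f(x^j)-\alpha t_j\|\operatorname{grad}f(x^j)\|^2,\tag{14}$$

where $\alpha\in(0,1)$ and $t_j\ge t_*>0$. Once the KL exponent is known, the convergence analysis is the standard one of [1, 2].

**Theorem 5.1** *Let $\bar x\in X$ and $2\le p\le k$. Assume that $\operatorname{dist}(x,X)^p\le\sigma\max_if_i(x)$ near $\bar x$, for some $\sigma>0$. If $x^0$ is close enough to $\bar x$, then every sequence satisfying (14) converges to a point $x^*\in X$. Moreover:*

(i) *if $p=2$, then $f(x^j)$ and $d(x^j,x^*)$ are $O(q^j)$ for some $q\in(0,1)$;*

(ii) *if $p>2$, then $f(x^j)=O(j^{-p/(p-2)})$ and $d(x^j,x^*)=O(j^{-1/(p-2)})$.*

*Proof* By Corollary 4.1, $\|\operatorname{grad}f\|\ge bf^{1-1/p}$ on a ball $B(\bar x,\rho)$. Put $\Delta_j=f(x^j)$. We may assume that every $\Delta_j$ is positive, since otherwise the sequence is eventually constant in $X$.

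If $x^j$ lies in the ball, (14) gives $\Delta_j-\Delta_{j+1}\ge\alpha b\,\Delta_j^{1-1/p}d(x^j,x^{j+1})$. By concavity of $s^{1/p}$,

$$d(x^j,x^{j+1})\le\frac p{\alpha b}\big(\Delta_j^{1/p}-\Delta_{j+1}^{1/p}\big).$$

Suppose that $d(x^0,\bar x)+\frac p{\alpha b}\Delta_0^{1/p}<\rho$. By induction, the sequence stays in the ball and has finite length. Its limit $x^*$ satisfies $d(x^j,x^*)\le\frac p{\alpha b}\Delta_j^{1/p}$.

From (14) we also get

$$\Delta_j-\Delta_{j+1}\ge\varepsilon\Delta_j^{1+e},\qquad\varepsilon=\alpha t_*b^2,\quad e=1-2/p.$$

For $p=2$ this gives geometric decay. For $p>2$, convexity of $s^{-e}$ yields $\Delta_{j+1}^{-e}-\Delta_j^{-e}\ge e\varepsilon$, so $\Delta_j=O(j^{-1/e})$. In both cases $f(x^*)=0$, and the stated rates follow. $\square$

## 6 Conclusion

The equivalence between moderate error bounds and the KL inequality on Hadamard manifolds extends, on bounded sets and near the minimum value, to the nonconvex classes (H1) and (H2). The order of smoothness required is exactly $k\ge1/c$, for integers $k\ge2$. The proof compares the Taylor polynomials of the function at different minimizers and needs no lower curvature bound. It uses compactness and curve selection, so in the nonconvex case it gives no explicit value for $r_1$ or, under (H1), for $\kappa$. Effective estimates for these constants would turn the local rates of Sect. 5 into complexity bounds.
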